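# From Local to Global Retrieval in Metric Neural Networks at Small Extensive Load

Claude

*Autonomous unpublished manuscript*

We prove that a Hebbian network on a small-world ring can turn local information into global retrieval. We consider parallel zero-temperature dynamics with $N\to\infty$ neurons, degree $K=\gamma N$ and $P=\alpha K$ patterns. The load $\alpha$ is below a small constant which does not depend on $\gamma$. If the fraction $\omega$ of random links is small, a stimulus on a fixed fraction of one neighborhood retrieves the whole pattern, to a prescribed accuracy, in $O(1/\gamma)$ steps. The other neurons may start as noise or in a spurious mixture of sufficiently many patterns. For small $\gamma$ and $\alpha$, random and fully connected networks never leave that mixture. For $0<\omega<1/2$, long blocks of opposite overlaps with a fixed imbalance are transient: their walls move until the majority sign covers the ring.

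## I. INTRODUCTION

An attractor neural network is normally asked to correct errors in an input which already resembles a stored pattern as a whole. When the neurons have positions and most links are short, the input may instead be informative only in one small region. It may also agree with the pattern in some blocks and with its negative in others. Dominguez, Koroutchev, Serrano and Rodríguez [1] asked which topologies convert such inputs into global retrieval. They reported that a local stimulus usually dissipates in a local network. From simulations, and from a theory which keeps the block boundaries fixed, they also found a stable block phase at small load.

Simulations of small-world [2] memories have mostly presented short links as a way to save wire, with the random topology as the performance to be approached [3],[4]. The rigorous theory at extensive load treats inputs with a large global overlap [5],[6], and its extensions to graphs in [6],[7] rely on a large spectral gap. Domains in networks of restricted range were studied by Noest [8]. Equilibrium overlap profiles of the Kac–Hopfield model, with a subextensive number of patterns, were obtained in [9]. We know of no proof that retrieval propagates in space when the number of patterns is proportional to the degree.

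We give such a proof for $N\to\infty$ at fixed connectivity $\gamma=K/N$, and for small loads, uniformly in $\gamma$. With few random links, a stimulus of global overlap $O(\gamma)$ retrieves the pattern, even through a spurious mixture of many patterns (Theorem 1). For small $\gamma$, random and fully connected networks stay trapped in that mixture (Theorem 2). Thus the metric topology solves a retrieval task which the random topology, with as many synapses, cannot solve. For randomness $0<\omega<1/2$, long unbalanced blocks also end in global retrieval, and we find the rate of their decay (Theorem 3).

Fronts growing from a seed are familiar in spatially coupled Curie–Weiss chains [10]. Here the front advances into a glassy state, where the other patterns produce a field of order one however small the load is. We bound this field by the overlap with the retrieved pattern, which gives a closed inequality for the overlap profile. We also prove that the glassy state never turns a nonnegative profile into a negative one. Section II states these two facts, Secs. III and IV deduce the theorems, and Sec. V proves the two facts.

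## II. THE TOPOLOGY AND THE OVERLAP PROFILE

Place $N$ neurons on a ring, and let $K=\gamma N$ and $P=\alpha K$, with $0<\gamma<1$ and $0<\alpha\le1$. Integer parts are omitted. The local links are $A_{ij}=1$ if $j\ne i$ is within distance $R=(1-\omega)K/2$ of $i$, and $A_{ij}=0$ otherwise. The random links $B_{ij}$, $i\ne j$, are independent Bernoulli variables of mean $p=\omega\gamma$, and $B_{ii}=0$. They are directed, and may repeat a local link. The patterns $\xi^0,\dots,\xi^{P-1}$ consist of independent fair signs. The couplings and the dynamics are

$$
J_{ij}=\frac{A_{ij}+B_{ij}}K\,W_{ij},\qquad W_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad \sigma_i^{t+1}=\operatorname{sign}(h_i^t),\qquad h^t=J\sigma^t. \tag{1}
$$

A neuron with zero field keeps its state.

The pattern to be retrieved is $\xi^0$. Put $s_i=\xi_i^0\sigma_i$ and $Y_i=(\xi_i^0\xi_i^\mu)_{\mu\ge1}$. In these variables the dynamics has the same form, with $W_{ij}=1+Y_i\cdot Y_j$. The *global overlap* is $m^t=N^{-1}\sum_is_i^t$.

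Each neuron starts in one of two prescribed ways. It may start *with overlap* $a_i\in[-1,1]$, meaning that $s_i^0=\operatorname{sign}(a_i-U_i)$ with independent $U_i$ uniform on $[-1,1]$. The case $a_i=0$ is pure noise. Or it may start in the *mixture* [11]

$$
\sigma_i^{\rm mix}=\operatorname{sign}(\xi_i^1+\dots+\xi_i^k),\qquad k\text{ odd}.
$$

We write "w.h.p." for probability tending to one as $N\to\infty$ with all other parameters fixed.

For $\omega\le1/2$, measure positions $x$ in units of $R$. The ring then has length $\Lambda=N/R\le4/\gamma$. Divide it into cells of equal length $\zeta$. The *overlap profile* $u^t(x)$ is the mean of $s_i^t$ over the cell of $x$. For a function $f$, write $\bar f$ for its mean over the ring, and $\langle f\rangle(x)=\frac12\int_{x-1}^{x+1}f$.

Let $\varphi$ be the standard Gaussian density and $Q$ its upper tail, and put $G=1-2Q$. Define $I$ on $[-1,1]$ by

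$$
I(G(y))=2\varphi(y),\qquad I(\pm1)=0 .
$$

It is even, and it is concave because $I'(G(y))=-y$. With $\kappa=\omega/(1-\omega)$, the *signal* and the *noise bound* are

$$
H^t=\langle u^t\rangle+\kappa m^t,\qquad \nu^t=\langle I(u^t)\rangle+\kappa\,\overline{I(u^t)}. \tag{2}
$$

**Proposition 1.** *For every $\eta>0$ there are $\zeta_0\in(0,\eta]$, $\alpha_0>0$ and $k_0$ with the following property. Let $\alpha\le\alpha_0$, $k\ge k_0$, $0\le\omega\le1/2$ and $\zeta\in[\zeta_0/2,\zeta_0]$. For every fixed $\gamma$ and $t$, w.h.p. the following hold at all $x$.*

*(i) Wherever $|H^t|\ge\eta$,*

$$
\operatorname{sign}(H^t)\,u^{t+1}\ \ge\ G\!\left(\frac{|H^t|}{\nu^t+\eta}\right)-\eta. \tag{3}
$$

*If no neuron starts in the mixture, $\nu^0$ may be replaced by $0$.*

*(ii) If all the prescribed $a_i$ are nonnegative, then $u^t\ge-\eta$.*

The constants do not depend on $\gamma$ or $t$. We may therefore use the proposition over the $O(1/\gamma)$ steps that a front needs to cross the ring.

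## III. LOCAL STIMULUS AND GLOBAL RETRIEVAL

**Theorem 1.** *Let $a,\lambda\in(0,1]$ and $\delta\in(0,1/2]$. There are positive $\alpha_0,\omega_0,k_0,T_0$, depending only on $a,\lambda,\delta$, such that the following holds for all $\gamma$, all $\alpha\le\alpha_0$ and all $0\le\omega\le\omega_0$. Let $\lambda K$ consecutive neurons start with overlap $a$. Let the others all start as pure noise, or all in a mixture with $k\ge k_0$. Then, for each fixed $t\ge T_0/\gamma$, w.h.p. $m^t\ge1-\delta$.*

The initial global overlap is only $a\lambda\gamma+o(1)$, and the stimulus is not maintained after $t=0$.

We compare the network with the monotone map

$$
\mathcal F[u]=F(\langle u\rangle),\qquad F(h)=G\big(h/I(h)\big),\quad F(1)=1,
$$

on functions $u:\mathbb R\to[0,1]$. For $h=G(y)\ge0$,

$$
\frac h{I(h)}=\int_0^ye^{(y^2-r^2)/2}\,dr\ge y+\frac{y^3}3 .
$$

Hence $F(h)\ge h$ on $[0,1]$, and for each $\delta>0$ there is $c_\delta>0$ with

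$$
F(h)\ge h+c_\delta h^3\qquad(0\le h\le1-\delta). \tag{4}
$$

A cubic gain is the critical case of the hair-trigger effect in one dimension [12]. We need the following discrete version.

**Lemma 1.** *If $u_0$ is a positive multiple, at most one, of the indicator of a bounded interval of positive length, then $u_t=\mathcal F^t[u_0]\to1$ uniformly on bounded sets.*

*Proof.* Fix $t_1$. Since $F(h)\ge h$, the local central limit theorem gives, for large $t$,

$$
u_{t_1+t}\ge\langle u_{t_1+t-1}\rangle\ge c_0t^{-1/2}\!\int u_{t_1}\qquad\text{on }|x|\le\sqrt t, \tag{5}
$$

where $c_0>0$ is absolute.

The mass $\int u_t$ increases in one step by $\int(F(h)-h)$, with $h=\langle u_t\rangle$. If $\max h\le1/2$, Eqs. (4) and (5) bound this below by a constant times $1/t$. Otherwise $h$, being $\frac12$-Lipschitz with compact support, lies in $[\frac14,\frac12]$ on a set of length at least $\frac12$, and the gain is at least a constant. So the mass tends to infinity.

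By Eq. (5), some $u_t$ therefore dominates a bump $\psi=\theta(1-x^2/L^2)_+^2$, with $L$ and $\theta L$ as large as we wish. We have

$$
\langle\psi\rangle(x)-\psi(x)=\tfrac14\int_{-1}^1(1-|y|)^2\,\psi''(x+y)\,dy,
$$

and $\psi''=\theta L^{-2}(12x^2/L^2-4)$ for $|x|<L$. For $L\ge20$ it follows that

$$
\langle\psi\rangle\ge\Big(1+\frac1{7L^2}\Big)\psi\quad\text{if }|x|\ge\tfrac34L,\qquad
\langle\psi\rangle\ge\Big(1-\frac4{L^2}\Big)\psi\quad\text{if }|x|\le\tfrac34L .
$$

In the second region $\psi\ge0.19\,\theta$. Thus Eq. (4) gives $\mathcal F[\psi]\ge(1+1/(7L^2))\psi$ everywhere, provided $\theta\le1-\delta$ and $\theta L$ is large in terms of $\delta$. At all sufficiently late times, $u_t\ge(1-\delta)(1-x^2/L^2)_+^2$. Since $\delta$ and $1/L$ are arbitrarily small, the lemma follows. ∎

*Proof of Theorem 1.* Regard profiles as periodic functions on $\mathbb R$, with the stimulus centered at $0$. Put $u_0=\frac a2\mathbf 1_{[-\lambda/2,\lambda/2]}$. For $\zeta\le\lambda/2$, the law of large numbers gives $u^0_+\ge u_0$ w.h.p. Choose $t_0\ge1$ such that $\mathcal F^j[u_0]\ge1-\delta/2$ on $[-2,2]$ for all $j\ge t_0$.

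By Proposition 1(ii), $\langle u^t\rangle$ is within $\eta$ of $h=\langle u_+^t\rangle$. Hence $H^t\ge h-\eta-\kappa$, and concavity gives $\nu^t\le I(\langle u^t\rangle)+\kappa$. Where $H^t\ge\eta$ we apply Eq. (3). Elsewhere $F(h)\le F(2\eta+\kappa)$. Since $h+I(h)$ is bounded away from zero, uniform continuity yields

$$
u_+^{t+1}\ge\mathcal F[u_+^t]-\eta',
$$

where $\eta'\to0$ as $\eta,\omega\to0$. Choose $\eta$ and $\omega_0$ so small that this implies $u_+^{t+j}\ge\mathcal F^j[u_+^t]-\delta/2$ for $j\le2t_0$.

Suppose $u^t_+$ dominates the translate of $u_0$ centered at $x$. Then $u^{t+j}\ge1-\delta$ on $[x-2,x+2]$ for $t_0\le j\le2t_0$. In particular $u_+^{t+j}$ dominates every translate centered within distance $1$ of $x$. Iterating, $u^t\ge1-\delta$ on the whole ring for $t\ge t_0\lceil\Lambda\rceil$. Take $T_0=5t_0$. ∎

Without the metric, the same input fails. The argument is the classical one for the stability of attractors [5],[6],[11].

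**Theorem 2.** *For odd $k$ and $\delta>0$ there are $\alpha_1,r>0$ such that the following holds for all $\gamma$ and all $\alpha\le\alpha_1$. Take the random network $\omega=1$, or the fully connected network with the same $N$ and $P$. W.h.p., every initial state which differs from $\sigma^{\rm mix}$ in at most $rN$ neurons has $|m^t|\le\delta$ for all $t\ge0$.*

*Proof.* Here $C$ denotes absolute constants. An $n\times P$ matrix of independent signs has norm at most

$$
\sqrt n+C(\sqrt P+y)\qquad\text{with probability at least }1-2e^{-y^2} \tag{6}
$$

[13]. Let $\Xi$ be the $N\times P$ pattern matrix, and $\Xi_S$ its restriction to the rows in $S$. By a union bound, w.h.p. $\|\Xi\|\le C\sqrt N$ and $\|\Xi_S\|^2\le CN(\alpha+r\log(e/r))$ for all $|S|\le rN$.

Write $J=(\Xi\Xi^T-P\,\mathrm{Id})/N+E$, where

$$
E_{ij}=(B_{ij}-p)W_{ij}/K\quad(i\ne j),\qquad E_{ii}=0. \tag{7}
$$

For the fully connected network, $E=0$. W.h.p. $\max_{i\ne j}|W_{ij}|\le N^{0.6}$ and $\sum W_{ij}^2\le P\|\Xi\|^4\le CPN^2$. Given such patterns and two sign vectors, $\sigma'\cdot E\sigma$ is a sum of independent centered terms of size $o(1)$, with variance at most $C\alpha N$. Bernstein's inequality and a union bound give $\|E\sigma\|_1\le C\sqrt\alpha N$ for all $\sigma$.

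The overlaps of $\sigma^{\rm mix}$ with $\xi^1,\dots,\xi^k$ tend to a constant $c_k>0$. The squares of its other overlaps sum to at most $\alpha+o(1)$. Thus, for every $\sigma$,

$$
J\sigma=c_k(\xi^1+\dots+\xi^k)+N^{-1}\Xi\Xi^T(\sigma-\sigma^{\rm mix})
$$

up to an error of $\ell^1$ norm $C\sqrt\alpha N$.

Suppose $\sigma$ differs from $\sigma^{\rm mix}$ in at most $rN$ neurons, while its update differs on a set $S$ of size $rN$. Summing $\sigma_i^{\rm mix}h_i\le0$ over $S$ gives

$$
c_kr\le Cr\big(\alpha+r\log(e/r)\big)+C\sqrt\alpha .
$$

This is false if first $r<\delta/2$ and then $\alpha$ are small. So the ball of radius $rN$ is invariant, and on it $|m|\le2r+o(1)$. ∎

Fix an odd $k\ge k_0$, and take $\alpha\le\min(\alpha_0,\alpha_1)$ and $\gamma\le r$. The stimulus of Theorem 1, placed in the mixture, then gives $m^t\ge1-\delta$ in the metric network and $|m^t|\le\delta$ in the other two.

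## IV. DECAY OF THE BLOCK PHASE

Divide the ring into an even number $b$ of blocks of fixed relative sizes, which start with overlaps alternately $+a$ and $-a$. The *imbalance* $M$ is the fraction of neurons in positive blocks minus the fraction in negative blocks.

**Theorem 3.** *Let $0<\omega<1/2$, $a\in(0,1]$ and $\delta\in(0,1)$. There are positive $\alpha_0,L_0,T_0$, depending only on $\omega,a,\delta$, such that the following holds for all $\gamma$ and all $\alpha\le\alpha_0$. Suppose that $M\ge\delta$ and that each block has at least $L_0K$ neurons. Then, for each fixed $t\ge T_0/\gamma$, w.h.p. $m^t\ge1-\delta$. If the negative blocks have equal sizes, then for each fixed $t\ge1$, w.h.p.*

$$
\big|\,m^t-\min\{1,\ Me^{\,b\gamma\omega t}\}\,\big|\le\delta. \tag{8}
$$

The random links shift the zero of $H$, and hence each wall, by about $\kappa m$ per step. The difficulty is to keep the walls narrow. A wall of shape $G(y/w)$ produces a noise bound $\nu\simeq w$, so Eq. (3) only reproduces its width, and errors could accumulate. A restoring effect comes from the exponentially small tails which fall outside a neuron's neighborhood. We capture it by sharpening one tail.

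Let $\ell_0=1-\kappa>0$. For $\ell\in[\ell_0,1]$ and small $w$, put

$$
q=e^{-\ell^2/w^2},\quad \beta=q^{0.15},\quad\rho=q^{0.4},\quad f(y)=\frac{|y|+\beta(-y-\ell/2)_+}{w}.
$$

As $w\to0$ we have $w=q^{o(1)}$, and $Q(c\ell/w+O(1))=q^{c^2/2+o(1)}$ for fixed $c>0$, uniformly in $\ell$.

Let $\chi$ be a $\pm1$-valued step function on the ring, whose jumps we call walls. Let $y$ be the distance from $x$ to the nearest wall, with the sign of $\chi(x)$. We say that $u$ *fits $\chi$ with tolerance $r$* if

$$
\chi(x)u(x)\ge G(f(y))-r\qquad\text{whenever }|y|\ge r .
$$

If there are no walls, $G(f)$ is read as $1$.

**Lemma 2.** *Let $w$ be small in terms of $\ell_0$, and let $u,u'$ be successive profiles obeying Eq. (3) with $\eta\le q$. Suppose that $u$ fits $\chi$ with tolerance $\rho$, that the walls are at least $10$ apart, and that*

$$
|\kappa\bar u-(1-\ell)|\le w,\qquad\overline{I(u)}\le q^{0.39}. \tag{9}
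$$

*Then $u'$ fits, with tolerance $\rho/2$, a function $\chi'$ obtained by moving each wall a distance $1-\ell+O(w)$ toward its negative side. At distance at least $1$ from the new walls, $\chi'u'\ge1-\rho/2$.*

*Proof.* Use the coordinate $y$ around one wall. The fit and Eq. (9) give

$$
H(y)=1-\ell+\max\{-1,\min\{y,1\}\}+O(w). \tag{10}
$$

So $H$ has a zero $y_0=-(1-\ell)+O(w)$, which we take as the new wall. Put $d=|y-y_0|$, and $\tau(y)=Q((1-|y|)/w)$ for $|y|\le1$.

*The noise.* By concavity, $I(u)\le2\varphi(f)+I(1-\rho)$ for $|y|\ge\rho$, and $I(1-\rho)=q^{0.4+o(1)}$. Hence

$$
\nu(y)+\eta\le\int_{y-1}^{y+1}\varphi(f)+3q^{0.39}.
$$

The integral over the whole line is

$$
w\Big[1-\frac\beta{1+\beta}\,Q\Big(\frac\ell{2w}\Big)\Big]=w\big(1-q^{0.275+o(1)}\big),
$$

so $\nu+\eta\le w$ everywhere. For $|y|\le1$ the integral over $[y-1,y+1]$ is also at most $w(1-\tau(y))$. Averaging the two bounds gives

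$$
\nu+\eta\le w\big(1-\tau/2-q^{0.28}\big)\qquad(|y|\le1). \tag{11}
$$

*The signal.* Let $d\le0.95\,\ell$. The segment from $y_0$ to $y$ lies in $[-1+\rho,1-\rho]$. There, almost everywhere,

$$
H'(y)=\tfrac12\big[u(y+1)-u(y-1)\big]\ge1-\tau(y)-2\rho .
$$

If $d\le\ell/5$, then $\tau\le q^{0.32+o(1)}$ on the segment. If $d>\ell/5$, we use $\int_r^\infty Q\le Q(r)$ for $r\ge0$. It bounds the integral of $\tau$ over the segment by

$$
w\big(\tau(y)+\tau(y_0)\big)\le d\,\big(\tau(y)/4+\rho\big).
$$

In both cases $H(y)$ has the sign of $y-y_0$, and $|H|\ge d(1-\tau/4-q^{0.3})$. With Eq. (11),

$$
\frac{|H|}{\nu+\eta}\ge\frac dw\Big(1+\frac\tau4\Big).
$$

If $y\le y_0-\ell/2$, then $1-|y|\le\ell/2+O(w)$, so $\tau\ge q^{0.125+o(1)}\ge4\beta$. The ratio is therefore at least $f(y-y_0)$ whenever $d\le0.95\,\ell$. For $d\ge\rho/2$ we also have $|H|\ge\eta$, and Eq. (3) gives the required fit.

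*Far from the wall.* If $d>0.95\,\ell$, Eq. (10) gives $\chi'H\ge0.94\,\ell$. Hence $\chi'u'\ge G(0.94\,\ell/w)-\eta\ge1-\rho/2$. ∎

Apart from Eq. (9), this proof is local. Near a wall it uses the fit only within distance $4$ of that wall. At a point $x$ farther than $3$ from all walls, it uses the fit only on $[x-1,x+1]$.

*Proof of Theorem 3.* Put $\epsilon_0=\kappa\delta/2$. We choose $w$ small, then a time $T_1$, then $L_0$ large, and finally $\eta$ small. Proposition 1 then supplies $\alpha_0$.

We construct functions $\chi_t$ whose positive arcs only grow. Their means $M_t$ are thus at least $\delta$, and we use Lemma 2 with $\ell=1-\kappa M_t$. When a negative arc becomes shorter than $10$, we delete it from $\chi_t$ and open a *repair zone*, consisting of the points within $T_1+10$ of it. We claim that, for $t\ge1$, $u^t$ fits $\chi_t$ with tolerance $\rho$ outside the zones, and that each zone can be closed within $T_1$ steps.

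*First step.* Let $\chi_0$ be the initial block signs. Then $H^0=a(\langle\chi_0\rangle+\kappa M)+O(\eta)$ w.h.p. Let $\chi_1$ be the sign of $\langle\chi_0\rangle+\kappa M$, so that each wall has moved by $\kappa M$. Equation (3) with $\nu^0=0$ gives the fit at $t=1$ if $\eta$ is small.

*Later steps.* Positive arcs are longer than $L_0$. So the zones are far from each other and from the remaining walls. Together with the neighborhoods of the walls, they fill a fraction $O(T_1/L_0)$ of the ring. Therefore

$$
|m^t-M_t|\le2\rho+O(T_1/L_0),\qquad\overline{I(u^t)}\le I(1-2\rho)+O(T_1/L_0),
$$

which gives Eq. (9) for large $L_0$. Lemma 2 now advances the walls and gives tolerance $\rho/2$. In one step $\ell$ changes by $O(1/L_0)$. At fixed $w$, both $\rho$ and $G(f)$ are uniformly continuous in $\ell$, so the fit holds with tolerance $\rho$ for the new $\ell$. By locality, $j$ steps after a deletion the bound $u\ge1-\rho/2$ still holds around the deleted arc at distances beyond $j+1$. Thus the disturbance does not leave its zone in $T_1$ steps.

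*Repair.* Let $\epsilon=\kappa m^t\in[\epsilon_0,\kappa]$, and let $o(1)$ refer to $w\to0$. On each interval of length $2$ in a new zone, $u$ is within $o(1)$ in $L^1$ of $1-2\cdot\mathbf 1_D$, where $D$ is the deleted arc. While this remains true,

$$
\nu=o(1),\qquad H(x)=1+\epsilon-\big|D\cap[x-1,x+1]\big|+o(1).
$$

If $|D|\ge1+\epsilon+\epsilon_0/2$, the main term of $H$ has two zeros, of slope $\pm1$, and is bounded away from zero outside their neighborhoods. By Eq. (3), the next profile has the same form, with $D$ shortened by $2\epsilon$. This can happen at most $5/\epsilon_0$ times.

Once $|D|<1+\epsilon+\epsilon_0/2$, the main term is at least $\epsilon_0/8$ outside an arc of length $1-\epsilon_0/4$. The next profile is $1-o(1)$ outside that arc, so it satisfies $\langle u\rangle\ge\epsilon_0/5$ throughout the zone.

From then on, a bound $\langle u\rangle\ge h$ implies, by concavity and Eq. (3),

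$$
u'\ge F_w(h):=G\Big(\frac h{I(h)+2q^{0.39}}\Big)-q .
$$

For small $w$, $F_w(h)-h\ge c(w)>0$ on $[\epsilon_0/5,\,1-\rho]$. Away from $1$ this follows from Eq. (4), since $F_w\to F$ uniformly. Near $1$ we have $I(h)+2q^{0.39}\le\sqrt{1-h}$, which gives $1-F_w(h)\le(1-h)/2$. The lower bound in the zone thus improves from $h$ to $\min\{F_w(h),1-\rho/2\}$ at each step. It reaches $1-\rho$ within a time $T_1$ which does not depend on $L_0$ or $\eta$. This proves the claim.

*Conclusion.* Each negative arc loses at least $\epsilon_0$ of its length per step. After $\Lambda/\epsilon_0+T_1+1$ steps, no such arcs or zones remain, and $u^t\ge1-\rho$. This proves the first assertion.

Before the first deletion, each of the $b$ walls moves by $\kappa M_t(1+O(w))$ per step. Since $2\kappa/\Lambda=\gamma\omega$,

$$
M_{t+1}=M_t\big[1+b\gamma\omega(1+O(w))\big].
$$

Here $b\gamma\le1/L_0\le w$ and $M_t/M\le1/\delta$, so $M_t=Me^{b\gamma\omega t}(1+O(w))$. All walls have traveled the same distance up to a factor $1+O(w)$. If the negative blocks were equal, then $M_t=1-O(w)$ at the first deletion and afterwards. As $m^t=M_t+O(w)$, Eq. (8) follows. ∎

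## V. THE INTERFERENCE NOISE

It remains to prove Proposition 1. In Lemmas 3–5 the load $\alpha\le1$ is arbitrary, $\omega\le1/2$, and $o(1)$ refers to $N\to\infty$. Constants there may depend on all the fixed parameters. We write $|\cdot|$ for the Euclidean norm and $y_-=\max(-y,0)$.

We use the *blow-up inequality* [14]. In a product of $n$ probability spaces, let an event have probability at least $c>0$. Then the points at Hamming distance more than $\epsilon n$ from it have probability at most $e^{-\epsilon^2n}$, for $n\ge n_0(c,\epsilon)$.

We also need a norm bound. Let $(c_{ij})$ be a fixed $n\times n$ matrix with zero diagonal and entries in $[-2,2]$, and let $P\le n$. For an absolute constant $C_1$,

$$
\|(c_{ij}W_{ij})\|\le C_1n\qquad\text{with probability at least }1-2e^{-n}. \tag{12}
$$

Indeed, the bilinear form at two fixed unit vectors is a sum of $P$ independent centered quadratic forms in signs, each of Frobenius norm at most $2$. By the Hanson–Wright inequality [13], its modulus exceeds $y$ with probability at most $2e^{-c\min(y^2/P,\,y)}$. A union bound over two $\frac14$-nets gives Eq. (12).

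Let $Y$ be the matrix with rows $Y_i$, and let $E$ be as in Eq. (7). Let $\mathcal G$ be the event that $\|J\|$, $\|E\|$ and $\|Y\|/\sqrt N$ are below a suitable constant and that $\max_{i\ne j}|W_{ij}|\le N^{0.6}$. Conditionally on any $B$, it fails with probability at most $e^{-N^{0.1}}$ for large $N$.

### A. Smoothing

Let $\phi$ be smooth, odd and nondecreasing, and equal to the sign outside a small interval. The *smooth trajectory* is $z^0=s^0$, $z^{t+1}=\phi(Jz^t)$.

**Lemma 3.** *For every $t$ and $\epsilon>0$ there is such a $\phi$ for which w.h.p. $|z^t-s^t|^2\le\epsilon N$.*

*Proof.* We first show that, for each $\epsilon$, there is $r>0$ such that w.h.p. no state has $\epsilon N$ fields in $[-r,r]$. We may assume $\epsilon N\le R$. Fix $B$, a state $\sigma$, and a set $S$ of size $\epsilon N$. Let $\mathcal E$ be the event that $|h_i|\le r$ on $S$.

As in the decoupling argument of [15], resample the vectors $\xi_j=(\xi_j^\mu)_\mu$ for $j\notin S$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal E)^2$ is at most the probability that $|\xi_i\cdot d_i|\le2r$ for all $i\in S$, where

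$$
d_i=K^{-1}\sum_{j\notin S}(A_{ij}+B_{ij})(\xi_j-\xi_j')\sigma_j .
$$

The coordinates of $d_i$ are independent, and each is a sum of at least $R$ nondegenerate terms. By the Berry–Esseen theorem, each has modulus below $r'/\sqrt N$ with probability at most $Cr'$, for large $N$.

A sum of $n$ independent signs, with coefficients of modulus at least $1$, falls in a given unit interval with probability at most $n^{-1/2}$ [16]. So if half the coordinates of $d_i$ exceed $r'/\sqrt N$ in modulus, then $|\xi_i\cdot d_i|\le2r$ has conditional probability at most $Cr/r'$. These events are conditionally independent for $i\in S$. Thus

$$
\mathbb P(\mathcal E)^2\le N2^P(Cr')^{P/2}+(Cr/r')^{\epsilon N}.
$$

Choose $r'$ and then $r$ to make this less than $25^{-N}$, and sum over the at most $4^N$ pairs $(\sigma,S)$.

If $\phi$ equals the sign outside $[-r/2,r/2]$, it follows that w.h.p.

$$
|z^{t+1}-s^{t+1}|^2\le4\epsilon N+16r^{-2}\|J\|^2\,|z^t-s^t|^2 .
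$$

Choose the tolerances backward from the final time, and choose $\phi$ for the smallest of the resulting values of $r$. ∎

### B. Positivity of the feedback

A neuron influences itself through closed paths. For diagonal matrices $D^1,\dots,D^n$, define

$$
\mathcal L_i=\sum_{j_1,\dots,j_n\ne i}J_{ij_1}D^1_{j_1}J_{j_1j_2}\cdots D^n_{j_n}J_{j_ni}.
$$

The next lemma is uniform in the diagonal matrices, so they may depend on the trajectory.

**Lemma 4.** *Fix $n$ and a bound $D_*$. The supremum of $N^{-1}\sum_i(\mathcal L_i)_-$, over all diagonal matrices with entries in $[0,D_*]$, tends to zero in probability.*

*Proof.* Condition on $B$. Fix the diagonal matrices and a set $S$, and put $X=N^{-1}\sum_{i\in S}\mathcal L_i$. This is a polynomial in the signs $Y_i^\mu$ with nonnegative coefficients, so $\mathbb EX\ge0$. It is bounded on $\mathcal G$, and bounded by a power of $N$ everywhere. For each $\epsilon>0$, the event $\mathcal G\cap\{X\ge-\epsilon\}$ therefore has probability bounded away from zero.

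Let $Y,Y'\in\mathcal G$ differ in $d$ entries. In Frobenius norm,

$$
\|J-J'\|_F\le2K^{-1}(\|Y\|+\|Y'\|)\,\|Y-Y'\|_F\le C\sqrt{d/N}.
$$

By inclusion and exclusion of the visits to $i$, $\mathcal L_i$ is a fixed polynomial in the $i$th diagonal entries of the $D$'s and of products $JD\cdots DJ$. These entries are bounded, and each product changes in Frobenius norm by at most $C\|J-J'\|_F$. Hence $|X-X'|\le C\sqrt d/N$.

The array $Y$ has of order $N^2$ independent entries. The blow-up inequality gives

$$
\mathbb P(\mathcal G,\ X<-2\epsilon)\le e^{-cN^2}.
$$

There are $2^N$ sets $S$, and a net of the diagonal matrices in the supremum norm has $e^{O(N)}$ elements. On $\mathcal G$, $X$ is Lipschitz in that norm. A union bound finishes the proof. ∎

### C. The trajectory

Let $v^t(x)\in\mathbb R^{P-1}$ be the mean of $Y_is_i^t$ over the cell of $x$. Its coordinates are the local overlaps with the other patterns.

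**Lemma 5.** *For fixed $t$, w.h.p. the following hold in every cell.*

*(a) $\|v^t\|_\infty\le k^{-1/2}+o(1)$.*

*(b) The mean of $\min\{|(Es^t)_i|,1\}$ is at most $\sqrt\alpha+o(1)$.*

*(c) If all the prescribed $a_i$ are nonnegative, then $u^t\ge-o(1)$.*

*Proof.* By Lemma 3 and the bound on $\|E\|$, it suffices to prove this for the smooth trajectory, with any fixed $\phi$.

*Concentration.* The triples $(Y_i,U_i,B_{i\cdot})$ are independent. Change those in a set $S$, with both samples in $\mathcal G$. Only rows and columns of $J$ and $E$ indexed by $S$ change. Since $\phi$ is bounded and Lipschitz, induction shows that $z^t$ changes by $O(\sqrt{|S|})$ in norm. So does the restriction of $Ez^t$ to the complement of $S$.

Consider an average, with bounded deterministic weights, of $z_i^t$, of $Y_i^\mu z_i^t$, or of $\min\{|(Ez^t)_i|,1\}$. It changes by $O(\sqrt{|S|/N})$. By the blow-up inequality, on $\mathcal G$ it is within $\epsilon$ of its median except with probability $e^{-cN}$. Being bounded, it is then close to its expectation. This holds simultaneously for all $\mu$.

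*Proof of (a).* For $\mu>k$, reversing the column $Y^\mu$ leaves the trajectory unchanged, so $\mathbb E[Y_i^\mu z_i^t]=0$. For $\mu\le k$ these expectations are equal by symmetry. Their squares sum to at most $1$, by Bessel's inequality. Concentration gives (a).

*Cavity expansion.* We make rigorous the usual splitting of the field into a cavity field and a retarded self-interaction [17]. Remove neuron $i$, and let $\check J$ and $\check z^t$ be the resulting couplings and trajectory. Let $\mathbf r$ and $\mathbf c$ be the $i$th row and column of $J$, without their $i$th entry. Put

$$
\check D^t=\operatorname{diag}\phi'(\check J\check z^{t-1}),\qquad\Gamma^{t,l}=\check D^t\check J\check D^{t-1}\cdots\check J\check D^{l+1}\quad(l<t),
$$

$$
d^t=\sum_{l<t}\Gamma^{t,l}\mathbf c\,z_i^l,\qquad g^t=\check Jd^t+\mathbf c\,z_i^t .
$$

Then $d^{t+1}=\check D^{t+1}g^t$.

Let $\mathbf b$ be a row of $\check J\Gamma^{t,l}$ or of the identity. It is independent of $Y_i$, and

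$$
\mathbf b\cdot\mathbf c=K^{-1}\sum_jb_j(A_{ji}+B_{ji})(1+Y_j\cdot Y_i).
$$

When the system without $i$ obeys the norm bounds of $\mathcal G$, this is an affine function of $Y_i$ whose coefficient vector has norm $O(N^{-1/2})$. By Hoeffding's inequality, outside an event of probability $o(1)$, uniformly in $i$, we have $\|g^t\|_\infty=O(N^{-0.4})$ and $|g^t|=O(1)$.

On the neurons other than $i$, let $\Delta^t=z^t-\check z^t-d^t$. Taylor's formula gives

$$
|\Delta^{t+1}|\le C|\Delta^t|+C\|g^t\|_\infty|g^t|,\qquad\Delta^0=0.
$$

So $|\Delta^t|=O(N^{-0.4})$, and

$$
(Jz^t)_i=\mathbf r\cdot\check z^t+\sum_{l<t}S_i^{t,l}z_i^l+o(1),\qquad S_i^{t,l}=\mathbf r\,\Gamma^{t,l}\mathbf c=O(1). \tag{13}
$$

The other fields differ from their cavity values by $g^t+\check J\Delta^t$, which is $o(1)$ in supremum norm. We may therefore replace each $\check D$ in $S_i^{t,l}$ by the corresponding matrix of the full system, at a cost $o(1)$. These matrices are nonnegative and do not depend on the choice of $i$. Setting $S_i^{t,l}=0$ on the exceptional event, Lemma 4 gives

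$$
N^{-1}\sum_i\mathbb E\,(S_i^{t,l})_-\to0. \tag{14}
$$

*Proof of (b).* Let $\mathbf e$ be the $i$th row of $E$. Given everything except $B_{i\cdot}$, its entries are independent and centered, while $\check z^t$ and $\Gamma^{t,l}\mathbf c$ are fixed. Outside an event of probability $o(1)$, the conditional variance of $\mathbf e\cdot\Gamma^{t,l}\mathbf c$ is $O(N^{1.2}/K^2)=o(1)$. Hence $(Ez^t)_i=\mathbf e\cdot\check z^t+o(1)$ in probability. Also

$$
\mathbb E(\mathbf e\cdot\check z^t)^2\le pNP/K^2\le\alpha .
$$

Concentration gives (b).

*Proof of (c).* Pair each sample with the one in which $(Y_i,U_i)$ is replaced by $(-Y_i,-U_i)$, and mark the second by a tilde. The two samples have the same law and the same cavity system. Put $y_i^t=z_i^t+\tilde z_i^t$. Both kinds of initial condition give $y_i^0\ge0$.

Let $\mathbf r_0=K^{-1}(A_{ij}+B_{ij})_{j\ne i}$. Then $\mathbf r+\tilde{\mathbf r}=2\mathbf r_0$ has norm $O(N^{-1/2})$, and so does $\mathbf c+\tilde{\mathbf c}$. Thus $\tilde S_i^{t,l}=S_i^{t,l}+o(1)$. Since $\phi$ is odd and nondecreasing,

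$$
\phi(h)+\phi(\tilde h)\ge-\|\phi'\|_\infty(h+\tilde h)_- .
$$

Adding the two copies of Eq. (13) gives, outside an event of probability $o(1)$,

$$
(y_i^{t+1})_-\le C(\mathbf r_0\cdot\check z^t)_-+C\sum_{l<t}\big[(y_i^l)_-+(S_i^{t,l})_-\big]+o(1).
$$

Let $\pi_t=N^{-1}\sum_i\mathbb E(y_i^t)_-$, and note that $\mathbb Ez_j^t=\frac12\mathbb Ey_j^t$. The row $B_{i\cdot}$ is independent of $\check z^t$, and $|z^t-\check z^t|=O(1)$. With concentration, this gives, in probability,

$$
\mathbf r_0\cdot\check z^t=K^{-1}\sum_j(A_{ij}+p)\,\mathbb Ez_j^t+o(1)\ge-\pi_t/\gamma-o(1).
$$

By Eq. (14), $\pi_{t+1}\le C\sum_{l\le t}\pi_l+o(1)$. Since $\pi_0=0$, every $\pi_t$ tends to zero. The expected overlap of each cell is thus at least $-o(1)$, and concentration gives (c). ∎

### D. Proof of Proposition 1

Part (ii) is Lemma 5(c). For part (i), $o(1)$ now denotes a quantity which vanishes when first $N\to\infty$, then $\alpha\to0$ and $k\to\infty$, and then $\zeta_0\to0$. After the first limit, all bounds below are uniform in $\gamma$, $\omega$ and $t$.

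A cell has $n=\zeta R$ neurons, and $P/n\le4\alpha/\zeta=o(1)$. By Eq. (6), w.h.p. the restriction of $Y$ to each cell has norm at most $2\sqrt n$. In particular $|v^t|\le2$.

*Gaussian projections.* W.h.p., for every cell and every vector $\mathbf a$ with $|\mathbf a|\le4$, the empirical law of $Y_i\cdot\mathbf a$ in the cell is within Wasserstein-1 distance $C\|\mathbf a\|_\infty+o(1)$ of the law of $|\mathbf a|Z$. Here $Z$ is standard Gaussian and $C$ is absolute.

To see this, note that the true law is within $C\sum_\mu|a_\mu|^3/|\mathbf a|^2$ of the Gaussian law, by the $L^1$ Berry–Esseen bound [18]. For fixed $\mathbf a$, the empirical and true distribution functions differ by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ [19]. For small $P/n$, this allows a union bound over an $\epsilon$-net of $(12/\epsilon)^P$ vectors. Both laws have bounded second moments, so on the net their Wasserstein distance is $O(\sqrt\epsilon)$. Both are $2$-Lipschitz in $\mathbf a$, which extends the bound to all $\mathbf a$.

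*Size of the interference.* A sign $s$ of mean $u=G(y)$ satisfies

$$
\mathbb E[sZ]\le\mathbb E|Z+y|-yu=I(u)
$$

under any coupling with $Z$. This is the Gaussian form of the level-one inequality [20]. Now $|v^t|^2$ is the cell mean of $s_i^t\,Y_i\cdot v^t$. Apply the projection estimate to $\mathbf a=v^t$, using Lemma 5(a). It gives $|v^t|^2\le|v^t|\,I(u^t)+o(1)$, and so $|v^t|\le I(u^t)+o(1)$. Consequently $V=\langle v^t\rangle+\kappa\,\overline{v^t}$ satisfies

$$
|V|\le\nu^t+o(1),\qquad\|V\|_\infty=o(1). \tag{15}
$$

If no neuron starts in the mixture, then $s^0$ is independent of $Y$. At $t=0$ we then have $|v^0|^2\le2P/n$ w.h.p., and so $|V|=o(1)$.

*The field.* Let $x$ be the center of a cell. Let $c_j$ be the fraction of the cell of neuron $j$ covered by $[x-1,x+1]$. For $i$ in the cell of $x$, exactly,

$$
h_i^t=(1-\omega)\big[H^t(x)+Y_i\cdot V(x)\big]+(Es^t)_i+\frac1K\sum_{j\ne i}(A_{ij}-c_j)W_{ij}s_j^t-(1+p)\alpha s_i^t .
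$$

The coefficients $A_{ij}-c_j$ vanish outside at most four cells. By Eq. (12), the sum containing them has root mean square $O(n/K)=O(\zeta)$ over the cell. Together with Lemma 5(b), this shows that the last three terms are $o(1)$ for all but a fraction $o(1)$ of the cell.

Apply the projection estimate to $V(x)$. If $|H^t(x)|\ge\eta/2$, Eq. (15) gives

$$
\operatorname{sign}(H^t)\,u^{t+1}\ge G\!\left(\frac{|H^t|-o(1)}{\nu^t+o(1)}\right)-o(1)
$$

at $x$. Within the cell, $u^{t+1}$ is constant, while $H^t$ and $\nu^t$ vary by at most $\zeta$. Finally, $G((1-\epsilon)y)\ge G(y)-\epsilon$ for $y\ge0$, by concavity. Taking all the errors small compared with $\eta^2$ proves Eq. (3), including its version at $t=0$. ∎

## VI. CONCLUSIONS

At small extensive load, the two kinds of links have different roles in converting local into global information. When local links dominate, they carry a stimulus through noise and through mixtures of many patterns, which trap a random network. Any fraction $0<\omega<1/2$ of random links then settles a conflict of signs between long unbalanced blocks. Each wall advances by about $\omega mK/2$ neurons per step.

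The resulting time scale $1/(b\gamma\omega)$ is long in a diluted network. This agrees with the observation in [1] that dilution favors blocks. In the regime of Theorem 3, however, dilution prolongs their life without making them stable.

The limit $N\to\infty$ is taken before $t\to\infty$ or $\gamma\to0$. The admissible loads are very small, and depend on the accuracy, the stimulus and the imbalance. The theorems therefore do not decide the parameter values simulated in [1], where a finite degree may pin the walls. Exactly balanced blocks, the range $\omega\ge1/2$ for blocks, and the largest load at which a local stimulus spreads remain open.

---

[1] D. Dominguez, K. Koroutchev, E. Serrano and F. B. Rodríguez, *Structured Information in Metric Neural Networks*, arXiv:nlin/0507066 (2005).

[2] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[3] J. W. Bohland and A. A. Minai, Neurocomputing **38–40**, 489 (2001).

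[4] P. N. McGraw and M. Menzinger, Phys. Rev. E **68**, 047102 (2003).

[5] C. M. Newman, Neural Networks **1**, 223 (1988).

[6] J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988); J. Comput. Syst. Sci. **47**, 350 (1993).

[7] M. Löwe and F. Vermet, Bernoulli **21**, 1884 (2015).

[8] A. J. Noest, Phys. Rev. Lett. **63**, 1739 (1989).

[9] A. Bovier, V. Gayrard and P. Picco, Commun. Math. Phys. **186**, 323 (1997).

[10] S. H. Hassani, N. Macris and R. Urbanke, J. Stat. Mech. P02011 (2012); F. Caltagirone, S. Franz, R. G. Morris and L. Zdeborová, arXiv:1310.2121.

[11] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985); V. Gayrard, arXiv:2504.04879.

[12] D. G. Aronson and H. F. Weinberger, Adv. Math. **30**, 33 (1978); M. Alfaro, arXiv:1605.00891.

[13] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, Cambridge, 2018).

[14] C. McDiarmid, in *Surveys in Combinatorics* (Cambridge University Press, Cambridge, 1989), p. 148.

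[15] K. Costello, T. Tao and V. Vu, Duke Math. J. **135**, 395 (2006).

[16] P. Erdős, Bull. Amer. Math. Soc. **51**, 898 (1945).

[17] E. Gardner, B. Derrida and P. Mottishaw, J. Physique **48**, 741 (1987); M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, Singapore, 1987).

[18] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method* (Springer, Berlin, 2011).

[19] P. Massart, Ann. Probab. **18**, 1269 (1990).

[20] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, Cambridge, 2014).
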